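# An exact turnpike theorem for heavy-tailed portfolio games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each round an investor divides all of his capital among $d\ge2$ independent, identically distributed games. The uniform portfolio is log-optimal, but an investor who is not risk averse may prefer another one. We prove that a heavy tail confines this disagreement to the end of the play. Suppose that the return has a smooth density, subject to regularity conditions, whose tail is either heavier than $x^{-2}$ by a power, or equal to $\ell x^{-2}$ up to a power error term. Then there is an $n_0$, depending only on the density and on $d$, such that for every bounded nondecreasing utility, every initial capital and every horizon, the uniform portfolio is exactly optimal in all but the last $n_0$ rounds. From round $n_0$ on, its wealth stochastically dominates that of every constantly rebalanced portfolio. Both statements fail for every nondegenerate game with finite mean. For the St. Petersburg game, which has no density, exact dominance also fails. There the uniform portfolio with initial capital $4\ln(d+1)$ dominates every fully invested strategy with initial capital $1$, at every horizon.

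## 1 Rebalanced portfolios with an arbitrary utility

An investor plays $d\ge2$ games in each round. The return vectors $\mathbf X_1,\mathbf X_2,\dots$ are independent copies of $\mathbf X=(X^{(1)},\dots,X^{(d)})$, whose components are independent copies of a positive random variable $X$. Before round $i$, knowing the earlier returns, he chooses a portfolio $\mathbf b_i$ from the simplex $\Delta_d$ of probability vectors. After $n$ rounds he owns

$$S_n=S_0\prod_{i=1}^n\langle\mathbf b_i,\mathbf X_i\rangle .$$

Write $S_n(\mathbf b)$ for the wealth of the constantly rebalanced portfolio $\mathbf b_i\equiv\mathbf b$ with $S_0=1$, and put

$$\mathbf u=(1/d,\dots,1/d),\qquad S_n^*=S_n(\mathbf u),\qquad Y_{\mathbf b}=\langle\mathbf b,\mathbf X\rangle .$$

The investor maximizes $\mathbb E\{U(S_n)\}$, where $U$ belongs to the class $\mathcal U$ of bounded nondecreasing functions on $(0,\infty)$. Boundedness keeps the expectation finite. Neither concavity nor continuity is assumed, so he may, for example, maximize the probability of reaching a goal.

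A finite signed measure $\mu$ on $(0,\infty)$ acts on bounded measurable functions by

$$\mu V(w)=\int V(wy)\,\mu(dy).$$

Composition of these operators is multiplicative convolution, so they commute. Positive measures map $\mathcal U$ into itself. An inequality $\mu\le\mu'$ between measures is meant setwise. For probability measures, $\mu\preceq\mu'$ denotes first-order stochastic dominance, that is, $\mu V\le\mu'V$ for all $V\in\mathcal U$.

Let $P_{\mathbf b}$ be the law of $Y_{\mathbf b}$, and let $P=P_{\mathbf u}$. The best expected utility with capital $w$ and $m$ rounds to play is $V_m(w)$, where

$$V_0=U,\qquad V_{m+1}=\sup_{\mathbf b\in\Delta_d}P_{\mathbf b}V_m .\tag{1}$$

Every $V_m$ belongs to $\mathcal U$. In a round followed by $m$ further rounds, the optimal portfolios are the maximizers of $P_{\mathbf b}V_m(w)$.

The average of the $d$ cyclic shifts of $\mathbf b$ is $\mathbf u$. Hence Jensen's inequality gives

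$$P_{\mathbf b}K\le PK\qquad\text{for concave }K\tag{2}$$

(cf. Samuelson [19]). The same argument shows that if $\mathbb E|\ln X|<\infty$, then $\mathbf u$ is log-optimal in the sense of Kelly [14] and Breiman [2]. For fair St. Petersburg components, Györfi and Kevei [9] proved that $\mathbf u$ remains log-optimal in the presence of cash when $d\ge3$, and they found the asymptotics of its growth rate (see also [10]).

Should an investor with a different aim also use $\mathbf u$ if the horizon is long? In general markets a long horizon does not justify the log-optimal portfolio (Samuelson [20]), even for bounded utilities (Goldman [7]). The classical portfolio turnpike theorems assume that the utility resembles a power or the logarithm at large wealth, and they assert convergence to the corresponding portfolio (Hakansson [11], Huberman and Ross [12], Guasoni et al. [8]).

Infinite means can make diversification attractive without risk aversion. Csörgő and Simons [6] studied this for pooled St. Petersburg games, and Chen, Embrechts and Wang [3] for Pareto variables. The one-round relation $P_{\mathbf b}\preceq P$ is known for one-sided stable laws [13], for Pareto laws with infinite mean [5], and more generally when $\mathbb P\{X>1/t\}$ is concave in $t$ [4]. Related recent results are in [15, 17, 22]. When this relation holds, $\mathbf u$ is optimal in every round. It depends on the whole distribution, however, and a heavy tail does not imply it.

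The main result of this paper, Theorem 2, shows that after a bounded number of rounds the shape of the body of the distribution no longer matters. Under the smoothness and tail conditions of Section 2.3, $\mathbf u$ attains the supremum in (1) for all $m\ge n_0$, with $n_0$ independent of the utility and of the capital. The theorem also gives $P_{\mathbf b}^n\preceq P^n$ for all $\mathbf b$ and all $n\ge n_0$. Aubrun and Nechita [1] and Mu et al. [16] proved eventual dominance of convolution powers for a fixed pair of bounded variables. Here the log-returns are unbounded, the threshold is uniform in $\mathbf b$, and the strategies in (1) are adaptive.

Throughout, all capital is invested. Cash would be useless if $X\ge1$. If $\mathbb P\{X<1\}>0$, an investor who only wants to preserve his capital would stay in cash, so $\mathbf u$ could not suit everybody.

## 2 Portfolio games

### 2.1 Portfolio game with finite mean components

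We first show that an infinite mean is necessary. Let $\mathbf e_1=(1,0,\dots,0)$.

**Proposition 1.** *Let $X$ be nondegenerate with $\mathbb E\{X\}<\infty$, and let $U$ be the indicator of $[1,\infty)$. For every $m\ge0$ there is a $w$ with $P_{\mathbf e_1}V_m(w)>PV_m(w)$. Moreover, $P_{\mathbf e_1}^n\preceq P^n$ fails for every $n\ge1$.*

*Proof.* For $0<s\le1$ and $V\ge0$ put $I_s(V)=\int_0^\infty V(w)w^{-1-s}dw$. Then

$$I_s(U)=1/s,\qquad I_s(P_{\mathbf b}V)=\mathbb E\{Y_{\mathbf b}^s\}\,I_s(V).$$

Since $Y_{\mathbf b}\le dY_{\mathbf u}$, we have $P^mU(w)\le V_m(w)\le P^mU(d^mw)$. Thus $0<I_s(V_m)<\infty$.

Suppose that $P_{\mathbf e_1}V_m\le PV_m$ everywhere. The two functions have the same finite integral $I_1$, so they agree almost everywhere. Applying $I_{1/2}$ gives $\mathbb E\{X^{1/2}\}=\mathbb E\{Y_{\mathbf u}^{1/2}\}$, contrary to the strict concavity of the square root. The same argument, applied to $P_{\mathbf e_1}^nU$ and $P^nU$, proves the second statement. ∎

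### 2.2 Portfolio game with St. Petersburg components

The following elementary observation says that one round of a suitable game makes every investor risk averse. Its hypothesis is the concavity condition of [4], written in terms of the density.

**Proposition 2.** *Let $N$ be a finite measure with a density $\varphi$ such that $x^2\varphi(x)$ is nondecreasing on $(0,\infty)$. Then $NV$ is concave for every $V\in\mathcal U$.*

*Proof.* If $V$ is the indicator of $(t,\infty)$, then

$$NV(w)=\int_{t/w}^\infty\varphi(x)\,dx=\frac1t\int_0^w(t/v)^2\varphi(t/v)\,dv ,$$

and the last integrand is nonincreasing in $v$. Outside a countable set, any $V\in\mathcal U$ is a constant plus a positive mixture of such indicators. ∎

Now let $\mathbb P\{X=2^j\}=2^{-j}$, $j\ge1$. A commission factor, as in [9], multiplies the wealth of all strategies by the same number, so we omit it.

**Theorem 1.** *For St. Petersburg components, every strategy with $S_0=1$ satisfies*

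$$\mathbb P\{S_n>x\}\le\mathbb P\{4\ln(d+1)\,S_n^*>x\}\qquad\text{for all }n\ge1,\ x>0 .$$

*For no $n$ can the factor $4\ln(d+1)$ be replaced by $1$, even for constantly rebalanced portfolios.*

*Proof.* Put $C_d=4\ln(d+1)$. Let $\Pi$ be independent of the market, with $\mathbb P\{\Pi>x\}=\min(1,1/x)$.

We bound the tail of $Y_{\mathbf b}$ by the truncation argument of Stein and Weiss [21]. If $Y_{\mathbf b}>x$, then

$$\sum_j\min\{b^{(j)}(X^{(j)}-x/2)^+,\,x/2\}\ge x/2 .$$

Markov's inequality, the bound $\mathbb P\{X>t\}\le2/t$ and Jensen's inequality give

$$\mathbb P\{Y_{\mathbf b}>x\}\le\frac2x\sum_jb^{(j)}\int_{x/2}^{x/2+x/(2b^{(j)})}\frac2t\,dt=\frac4x\sum_jb^{(j)}\ln\Big(1+\frac1{b^{(j)}}\Big)\le\frac{C_d}x ,$$

where the sums run over the positive weights. So $C_d\Pi$ stochastically dominates every $Y_{\mathbf b}$.

In the other direction, $X$ dominates $\Pi$. By [3], every convex combination of independent copies of $\Pi$ dominates $\Pi$. Hence $Y_{\mathbf u}$ dominates $\Pi$.

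Let $U\in\mathcal U$ and $K(w)=\mathbb E\{U(C_d\Pi w)\}$. By Proposition 2, $K$ is concave, and so is every $P^jK$. Conditioning on the first $n-1$ rounds and then using (2) repeatedly, we get

$$\mathbb E\{U(S_n)\}\le\mathbb E\{K(S_{n-1})\}\le P^{n-1}K(1)=\mathbb E\{U(C_d\Pi S_{n-1}^*)\}\le\mathbb E\{U(C_dS_n^*)\}.$$

This proves the inequality.

For the last statement, let $E$ be the event that $X_1^{(1)}=4$ and all other payoffs in the first $n$ rounds equal $2$. Let $x$ be the value of $S_n^*$ on $E$, and put $\mathbf b_t=\mathbf u+t(\mathbf e_1-\mathbf u)$. On $E$ we have $S_n(\mathbf b_t)>x$ for $0<t\le1$. By Fatou's lemma,

$$\liminf_{t\downarrow0}\mathbb P\{S_n(\mathbf b_t)>x\}\ge\mathbb P\{S_n^*>x\}+\mathbb P\{E\}.\qquad∎$$

For comparison, suppose that $X$ is nondegenerate and $\mathbb E\{X^p\}<\infty$ for some $p>1$. Then the factor needed at horizon $n$ is at least $(\|X\|_p/\|Y_{\mathbf u}\|_p)^n$, which grows exponentially.

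### 2.3 One round with smooth heavy-tailed components

From now on $X$ takes values in $(a,\infty)$, where $a\ge0$, and has density $f$ and distribution function $F$. Call a positive function $g$ *almost increasing* if there is a $C$ such that $g(x)\le Cg(y)$ whenever $x<y$. We assume:

**(S)** $f$ is positive and twice continuously differentiable on $(a,\infty)$, and $|(x-a)^jf^{(j)}(x)|\le Cf(x)$ for $j=1,2$ and some $C$.

We also assume one of the following two conditions.

**(T1)** For some $0<\alpha<1$, the function $x^{1+\alpha}f(x)$ is almost increasing on $(a,\infty)$.

**(T2)** For some $\ell,\delta>0$ we have $x^2f(x)=\ell+O(x^{-\delta})$ as $x\to\infty$, and $f$ is almost increasing on $(a,a+1]$.

Under (T2) the tail has the St. Petersburg order $1/x$. The assumptions hold, for instance, for every positive $C^2$ density on $[1,\infty)$ that equals $\ell x^{-1-\alpha}$ for large $x$, where $0<\alpha\le1$. Such a density may have any number of modes.

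The constants $c,C>0$, and those implied by $O$ and $\asymp$, depend only on $f$ and $d$. We write

$$\varepsilon=|\mathbf b-\mathbf u|<1$$

for the Euclidean distance of $\mathbf b$ from $\mathbf u$. Let $q_{\mathbf b}$ be the density of $Y_{\mathbf b}-a$, let $q=q_{\mathbf u}$, and put

$$G_{\mathbf b}(r)=\mathbb P\{Y_{\mathbf b}>a+r\}-\mathbb P\{Y_{\mathbf u}>a+r\}.$$

**Proposition 3.** *Under (S), for all $\mathbf b\in\Delta_d$ and $r>0$,*

$$q_{\mathbf b}(r)\ge cq(r),\qquad q(r)-q_{\mathbf b}(r)\le C\varepsilon^2q(r),\tag{3}$$

$$G_{\mathbf b}(r)\le C\varepsilon^2rq(r),\tag{4}$$

$$\mathbb E\{\min(Y_{\mathbf u},a+r)\}-\mathbb E\{\min(Y_{\mathbf b},a+r)\}\ge c\varepsilon^2r^2q(r),\tag{5}$$

$$q(r)\asymp F(a+r)^{d-1}f(a+r).\tag{6}$$

*Proof.* Put $Z_j=X^{(j)}-a$, $R=Y_{\mathbf u}-a$ and $\omega_j=Z_j/R$. The coordinates of $\omega$ are positive and their sum is $d$. With Lebesgue measure $d\omega$ on this simplex suitably normalized, $(R,\omega)$ has density

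$$p(r,\omega)=r^{d-1}\prod_{j=1}^df(a+r\omega_j).$$

It is symmetric in $\omega$, and $q(r)=\int p(r,\omega)\,d\omega$. Condition (S) gives

$$|r^j\partial_r^jp|\le Cp\quad(j=1,2),\qquad p(sr,\omega)\asymp p(r,\omega)\quad(1/d\le s\le d).\tag{7}$$

With $\xi=\langle\mathbf b-\mathbf u,\omega\rangle$ we have

$$Y_{\mathbf b}-a=R(1+\xi),\qquad 0<1+\xi\le d,\qquad|\xi|\le d\varepsilon .$$

Consequently

$$q_{\mathbf b}(r)=\int\frac1{1+\xi}\,p\Big(\frac r{1+\xi},\omega\Big)d\omega,\qquad G_{\mathbf b}(r)=\int\!\!\int_{r/(1+\xi)}^rp(s,\omega)\,ds\,d\omega .\tag{8}$$

The values of $\xi$ at the $d$ cyclic shifts of $\omega$ have sum zero. Therefore $\xi$ integrates to zero against every integrable symmetric function. Also, at least one of the $d$ values is nonnegative, and their positive and negative parts satisfy $\sum(\xi^-)^2\le(\sum\xi^+)^2\le d\sum(\xi^+)^2$. It follows that

$$\int_{\xi\ge0}p\,d\omega\ge\frac qd,\qquad\int(\xi^+)^2p\,d\omega\ge\frac1{d+1}\int\xi^2p\,d\omega .\tag{9}$$

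Restricting the first integral in (8) to $\xi\ge0$ and using (7) and (9) proves the first part of (3).

Let $\varepsilon\le1/(2d)$, so that $|\xi|\le1/2$, and write $\mathbf b=\mathbf u+\varepsilon\mathbf v$ with $|\mathbf v|=1$. Expand the integrands of (8) in powers of $\xi$. The linear terms integrate to zero, and (7) bounds the remainders. We obtain $q_{\mathbf b}=q+O(\varepsilon^2q)$ and

$$G_{\mathbf b}(r)=J(r,\mathbf v)\,\varepsilon^2+O\big(\varepsilon^3rq(r)\big),\qquad J(r,\mathbf v)=O\big(rq(r)\big).\tag{10}$$

This proves the second part of (3), and (4), for such $\varepsilon$. For $\varepsilon>1/(2d)$ the second part of (3) is trivial, and (4) follows from the bound

$$G_{\mathbf b}(r)\le\kappa_0(r):=\mathbb P\{r/d<R\le r\}\asymp rq(r),\tag{11}$$

which holds for every $\mathbf b$.

Concerning (5), the variable

$$\min(R,r)+R\xi\,\mathbb I_{\{R<r\}}-\min(R(1+\xi),r)$$

is nonnegative by concavity. Its middle term has mean zero, so its expectation is the left side of (5). On the event $\{\xi>0,\ r/(1+\xi)<R<r\}$ it equals $R(1+\xi)-r$. By (7) and (9), its expectation is therefore at least

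$$cr^2\int\xi^2p(r,\omega)\,d\omega=\frac{cr^2\varepsilon^2}{d-1}\int|\omega-\mathbf 1|^2p(r,\omega)\,d\omega .$$

Here $\mathbf 1=(1,\dots,1)$, and the equality follows from permutation symmetry. On the ball $|\omega-\mathbf 1|\le1/2$ we have $p(r,\omega)\asymp p(r,\mathbf 1)$ by (S), and outside it $|\omega-\mathbf 1|^2\ge1/4$. So the last integral is at least $cq(r)$, and (5) follows.

Finally, $\max_jZ_j=R\max_j\omega_j$ and $1\le\max_j\omega_j\le d$. By (7), the density of $\max_jZ_j$ is comparable to $q$. This is (6). ∎

Next we construct a fictitious portfolio $Q$ that dominates all real ones. Its advantage over $P$ will be the unit in which we measure the gain from leaving $\mathbf u$.

**Proposition 4.** *Assume (S), and (T1) or (T2). There are a probability measure $Q$, a measure $N$ as in Proposition 2, and constants $0<\gamma<1$, $\lambda_0>0$, $C_0>0$ with the following properties. Put*

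$$D=Q-P,\qquad A_\theta=P+\theta D .$$

*Then for all $\mathbf b\in\Delta_d$ and $0\le\theta\le1$:*

*(i) $\gamma A_\theta\le P_{\mathbf b}$, $\;P\le C_0A_\theta$, and $P-P_{\mathbf b}\le C_0\varepsilon^2P$;*

*(ii) $DV\ge0$ and $(P_{\mathbf b}-P)V\le\min(1,C_0\varepsilon^2)\,DV$ for every $V\in\mathcal U$;*

*(iii) $(P-P_{\mathbf b})K\ge\lambda_0\varepsilon^2DK$ for every concave $K\in\mathcal U$;*

*(iv) $\gamma A_\theta\le N\le A_\theta$.*

*Proof.* We first find a Lipschitz function $\chi$, with $0<\chi\le1$ and $0\le-\chi'(r)\le1/r$ almost everywhere, such that $\kappa=\chi\kappa_0$ satisfies

$$G_{\mathbf b}(r)\le\min(1,C\varepsilon^2)\,\kappa(r),\qquad\int_0^r\kappa(s)\,ds\le Cr^2q(r).\tag{12}$$

We also check that $(a+r)^2q(r)$ is almost increasing.

Under (T1) take $\chi\equiv1$. The first part of (12) follows from (4) and (11). By (6), the function $(a+r)^{1+\alpha}q(r)$ is almost increasing. Hence so are $(a+r)^2q(r)$ and $r^{1+\alpha}q(r)$, and

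$$\int_0^r\kappa_0(s)\,ds\le Cr^{1+\alpha}q(r)\int_0^rs^{-\alpha}ds\le Cr^2q(r).$$

Under (T2) we may assume that $\delta\le1/3$. By (6), $q$ is almost increasing on $(0,1]$, and $r^2q(r)\asymp1$ for $r\ge1$. So $(a+r)^2q(r)$ is again almost increasing. Uniformly in $\mathbf b$,

$$\sum_j\mathbb P\{b^{(j)}Z_j>s\}=\ell/s+O(s^{-1-\delta}),\qquad s\ge1 .$$

The sum $\sum_jb^{(j)}Z_j$ exceeds $r$ if one of its terms does, and two terms do so with probability $O(r^{-2})$. Conversely, if the sum exceeds $r$, then either one term exceeds $r-dr^{2/3}$, or two terms exceed $r^{2/3}$. The latter event has probability $O(r^{-4/3})$. Thus $\mathbb P\{Y_{\mathbf b}>a+r\}=\ell/r+O(r^{-1-\delta})$, and

$$|G_{\mathbf b}(r)|\le Cr^{-1-\delta},\qquad r\ge1.\tag{13}$$

Let $r\ge1$, $\eta=\delta/3$ and $\varepsilon_r=r^{-\eta}/(2d)$. Comparing (10) and (13) at $\varepsilon=\varepsilon_r$ gives $|J(r,\mathbf v)|\le Cr^{-1-\eta}$. Now use (10) for $\varepsilon\le\varepsilon_r$ and (13) for $\varepsilon>\varepsilon_r$. In both cases $G_{\mathbf b}(r)\le C\varepsilon^2r^{-1-\eta}$. By (11), there is therefore an $r_0\ge1$ such that

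$$G_{\mathbf b}(r)\le\varepsilon^2(r_0/r)^\eta\kappa_0(r),\qquad r\ge1 .$$

Take $\chi(r)=\min\{1,(r_0/r)^\eta\}$. The first part of (12) follows from the last display for $r\ge r_0$, and from (4) and (11) for $r<r_0$. The second part holds for $r\le1$ because $q$ is almost increasing there. It holds for $r\ge1$ because $\kappa$ is integrable and $r^2q(r)\asymp1$.

In both cases define $Q$ on $(a,\infty)$ by

$$Q((a+r,\infty))=\mathbb P\{R>r\}+\kappa(r).$$

This is a probability measure, whose density at $a+r$ is

$$(1-\chi(r))\,q(r)+\chi(r)\,\frac{q(r/d)}d-\chi'(r)\,\kappa_0(r)\asymp q(r).$$

So the densities of all the $A_\theta$ are uniformly comparable to that of $P$, and (i) follows from (3).

For $V\in\mathcal U$, integration by parts gives

$$DV(w)=\int_0^\infty\kappa(r)\,d_rV(w(a+r)).\tag{14}$$

The same formula holds for $(P_{\mathbf b}-P)V$, with $G_{\mathbf b}$ in place of $\kappa$. Thus (ii) follows from (12).

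If $K\in\mathcal U$ is concave, then $y\mapsto K(wy)$ is a constant plus a positive mixture of the functions $\min(y,x)$, $x>0$. It suffices to check (iii) for these functions, at $w=1$. For $x\le a$ both sides vanish. For $x=a+r$, the value of $DK(1)$ is $\int_0^r\kappa(s)\,ds$, so (iii) follows from (5) and (12).

Finally, let $N$ have density zero on $(0,a]$, and density

$$\varphi(x)=c_0\,x^{-2}\inf_{y\ge x}y^2q(y-a),\qquad x>a .$$

Then $x^2\varphi(x)$ is nondecreasing. Since $y^2q(y-a)$ is almost increasing, $\varphi(x)\asymp c_0q(x-a)$. Choosing first $c_0$ and then $\gamma$ small enough gives (iv). ∎

### 2.4 Several rounds without decisions

We now show that $\mathbf u$ is the best choice in a round that is followed by enough rounds with a prescribed law. That independent noise can create stochastic dominance is an idea found in [1] and in Pomatto, Strack and Tamuz [18]. Here the later rounds supply the noise, and the proof uses a Doeblin-type splitting.

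**Proposition 5.** *Assume (S), and (T1) or (T2). There are an integer $k\ge1$ and a $\lambda>0$ such that*

$$(P-P_{\mathbf b})A_\theta^kV\ge\lambda\varepsilon^2DA_\theta^kV$$

*for all $V\in\mathcal U$, $\mathbf b\in\Delta_d$ and $0\le\theta\le1$.*

*Proof.* Write $A=A_\theta$ and $B=A-N$. By Proposition 4(iv), $0\le B\le(1-\gamma)A$. We have

$$A^kV=K+B^kV,\qquad K=N\sum_{j=0}^{k-1}A^jB^{k-1-j}V .$$

Both terms belong to $\mathcal U$, and $K$ is concave by Proposition 2. Put $\rho=(1-\gamma)^k$. Since $DV\ge0$ and the operators commute,

$$DB^kV=B^kDV\le\rho\,DA^kV,\qquad\text{and so}\qquad DK\ge(1-\rho)\,DA^kV .$$

Apply Proposition 4(iii) to $K$ and Proposition 4(ii) to $B^kV$. This yields

$$(P-P_{\mathbf b})A^kV\ge\big(\lambda_0(1-\rho)-C_0\rho\big)\,\varepsilon^2DA^kV ,$$

and the constant is positive when $k$ is large. ∎

### 2.5 Portfolio game with many rounds

Proposition 5 does not apply directly to (1). The later portfolios depend on the later wealth, and each supremum may create new convex corners in the value function. The proof below shows that the gain from leaving $\mathbf u$, measured in units of $D$, nevertheless drops by a fixed amount every $k$ rounds until it is zero. The scheme resembles the use of a Harnack inequality to reduce oscillation.

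**Theorem 2.** *Assume (S), and (T1) or (T2). There is an integer $n_0$, depending only on $f$ and $d$, with the following properties.*

*(a) For every $U\in\mathcal U$, $m\ge n_0$ and $w>0$, the uniform portfolio maximizes $\mathbf b\mapsto P_{\mathbf b}V_m(w)$. It is the only maximizer unless this function is constant. Consequently, for every $U\in\mathcal U$, every initial capital and every horizon $n>n_0$, there is an optimal strategy with*

$$\mathbf b_1=\dots=\mathbf b_{n-n_0}=\mathbf u .$$

*(b) For all $n\ge n_0$, $\mathbf b\in\Delta_d$ and $x>0$,*

$$\mathbb P\{S_n(\mathbf b)>x\}\le\mathbb P\{S_n^*>x\}.$$

*Proof.* To treat both parts together, fix a nonempty set $\mathcal B\subset\Delta_d$ and a utility $U\in\mathcal U$. Define $V_m$ by (1), with the supremum restricted to $\mathcal B$. With the constants of Propositions 4 and 5, put

$$M=C_0(C_0+\lambda)\,k\gamma^{-k}.$$

For $0\le\theta\le1$ consider the statement

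$$\mathcal H(m,\theta):\qquad V_{m+1}\le A_\theta V_m\quad\text{on }(0,\infty).$$

Proposition 4(ii) gives $\mathcal H(0,1)$. We prove that $\mathcal H(m,\theta)$ implies both

$$\mathcal H(m+1,\theta)\qquad\text{and}\qquad\mathcal H\big(m+k,(\theta-\lambda/M)^+\big).\tag{15}$$

Assume $\mathcal H(m,\theta)$. Write $A=A_\theta$, and introduce the slack

$$h_j=AV_j-V_{j+1}.$$

For $\mathbf b\in\mathcal B$ we have $V_{j+1}\ge P_{\mathbf b}V_j$. Since $A$ is positive and commutes with $P_{\mathbf b}$,

$$AV_{j+1}-P_{\mathbf b}V_{j+1}\ge AP_{\mathbf b}V_j-P_{\mathbf b}V_{j+1}=P_{\mathbf b}h_j .$$

If $h_j\ge0$, the right side is at least $\gamma Ah_j$, by Proposition 4(i). The infimum of the left side over $\mathbf b\in\mathcal B$ is $h_{j+1}$. Starting from $h_m\ge0$, induction gives

$$h_{j+1}\ge\gamma Ah_j\ge0,\qquad j\ge m.\tag{16}$$

In particular, the first part of (15) holds.

For the second part put $V=V_{m+k}$ and $h=h_{m+k}$, and compare $V$ with $A^kV_m$. Their difference telescopes:

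$$H:=A^kV_m-V=\sum_{j=0}^{k-1}A^{k-1-j}h_{m+j}\ge0 .$$

By (16), $A^{k-j}h_{m+j}\le\gamma^{-(k-j)}h$. Therefore

$$AH\le k\gamma^{-k}h.\tag{17}$$

Consider the signed measure

$$L_{\mathbf b}=P-P_{\mathbf b}-\lambda\varepsilon^2D .$$

Proposition 5 says that $L_{\mathbf b}A^kV_m\ge0$. Proposition 4(i) and the inequality $-D\le P$ give the setwise bound

$$L_{\mathbf b}\le(C_0+\lambda)\,\varepsilon^2P\le C_0(C_0+\lambda)\,\varepsilon^2A .$$

Since $H\ge0$, these two facts and (17) imply

$$L_{\mathbf b}V=L_{\mathbf b}A^kV_m-L_{\mathbf b}H\ge-M\varepsilon^2h .$$

In other words,

$$PV-P_{\mathbf b}V\ge\varepsilon^2\,(\lambda DV-Mh).\tag{18}$$

Take a point $w$ at which $V_{m+k+1}(w)>PV(w)$. There the left side of (18) is negative for some $\mathbf b\in\mathcal B$, so $h(w)>(\lambda/M)\,DV(w)$. By the definition of $h$,

$$V_{m+k+1}(w)=PV(w)+\theta DV(w)-h(w)<PV(w)+(\theta-\lambda/M)\,DV(w).$$

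At all other points $V_{m+k+1}\le PV$. Since $DV\ge0$, the second part of (15) follows.

Put $m_0=k\lceil M/\lambda\rceil$ and $n_0=m_0+k$. These numbers depend neither on $U$ nor on $\mathcal B$. Iterating (15) from $\mathcal H(0,1)$, we get

$$V_{m+1}\le PV_m\qquad\text{for all }m\ge m_0.\tag{19}$$

For (a), take $\mathcal B=\Delta_d$. Then (19) is an equality, so $\mathbf u$ is a maximizer. For $m\ge n_0$ we have $V_m=P^kV_{m-k}$, and Proposition 5 with $\theta=0$ gives

$$PV_m(w)-P_{\mathbf b}V_m(w)\ge\lambda\,|\mathbf b-\mathbf u|^2\,DV_m(w).$$

Thus the maximizer is unique if $DV_m(w)>0$. If $DV_m(w)=0$, then (14) and the positivity of $\kappa$ show that $V_m$ is constant on $(aw,\infty)$. In that case all portfolios have the same value.

It remains to note that optimal choices exist in the last $n_0$ rounds too. A monotone function has countably many discontinuities, and $Y_{\mathbf b}$ has no atoms. Hence $P_{\mathbf b}V_m(w)$ is jointly continuous in $(\mathbf b,w)$ for every $m$, and a maximizer can be selected measurably.

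For (b), take $\mathcal B=\{\mathbf b\}$. Since $U$ is arbitrary, (19) means that

$$P_{\mathbf b}^{m_0+1}\preceq P\,P_{\mathbf b}^{m_0}.$$

Convolution preserves stochastic dominance, so repeated use of this relation gives $P_{\mathbf b}^n\preceq P^{n-m_0}P_{\mathbf b}^{m_0}$. Proposition 5 gives $P_{\mathbf b}P^k\preceq P^{k+1}$. As $n-m_0\ge k$, the remaining $m_0$ factors $P_{\mathbf b}$ can be replaced by $P$ one at a time. Hence $P_{\mathbf b}^n\preceq P^n$. ∎

For smooth power laws we obtain an exact criterion.

**Corollary 1.** *Assume (S), $0<f(a+)<\infty$, and $x^{1+\alpha}f(x)=\ell+O(x^{-\delta})$ as $x\to\infty$, for some $\alpha,\ell,\delta>0$. Then each of the statements (a) and (b) of Theorem 2 holds for some $n_0$ if and only if $\mathbb E\{X\}=\infty$.*

*Proof.* Condition (T1) holds if $\alpha<1$, and (T2) holds if $\alpha=1$. If $\alpha>1$, the mean is finite and Proposition 1 applies. ∎

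The final rounds cannot be included in Theorem 2(a), and $n_0$ must depend on the game. To see this, consider the densities

$$f_t(x)=2(1-t)x^{-3}+tx^{-2},\qquad x>1 .$$

For $0<t<1$ they satisfy (S) and (T2), while $f_0$ has finite mean. Fix $m$, and let $U$ be the indicator of $[1,\infty)$. By Proposition 1, under $f_0$ there is a capital at which $\mathbf e_1$ is strictly better than $\mathbf u$ when $m$ further rounds remain. Replacing $f_0$ by $f_t$ changes the success probability of any strategy over $m+1$ rounds by at most $(m+1)\,d\,t$. So the strict inequality persists for small $t$, and then $n_0>m$. In particular, the one-round relation $P_{\mathbf e_1}\preceq P$ fails for these games, although Theorem 2 applies to them.
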